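\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\PossAn}{PossAn}
\DeclareMathOperator{\PossDe}{PossDe}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\dsep}{\perp_d}

\title{A Short Completeness Proof for Conditional\\ Effect Identification in MPDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LaPlante and Perkovi\'c (2025) gave a complete algorithm for identifying conditional causal effects from a maximally oriented partially directed acyclic graph (MPDAG). We give a short, self-contained proof of their completeness theorem. Whenever the algorithm fails, one Gaussian density and two DAGs that differ in a single edge show that the effect is not identifiable. In the appendices, we also reprove the do calculus and the identification formula on which the soundness of the algorithm rests.
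\end{abstract}

\section{Introduction}

A researcher who asks how a treatment acts within a subgroup is asking for a conditional causal effect, $f(\mb y\mid do(\mb x),\mb z)$. Observational data and expert knowledge often determine the causal directed acyclic graph (DAG) only up to a class of DAGs, which an MPDAG represents \citep{meek95a}. If an identification algorithm then returns no formula, the researcher needs to know that none exists.

\citet{perkovic20} settled this question for unconditional effects in MPDAGs, and \citet{jaber22} treat conditional effects in partial ancestral graphs. For conditional effects in MPDAGs, \citet{lp25} introduced the algorithm \texttt{CIDM} and proved that it fails only on non-identifiable effects (their Theorem~7).

Their proof is the only one we know. It selects an open path through several successive minimizations, and uses four supporting lemmas to control how this path meets auxiliary paths into $\mb Z$. It then builds two linear models on these paths, matches their covariances, and computes entries of inverses of tridiagonal matrices. Paths to $\mb Y$ without colliders that start undirected require a further proposition.

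Our proof keeps their split according to the first edge of the path, and their use of a Gaussian model on a subgraph. The change is to choose the DAG first, so that an undirected edge at the treatment becomes \emph{covered}. Reversing a covered edge alters just one factor of the interventional density. As a result, any open path will do, overlaps between paths are harmless, and a single density serves both DAGs. The two effects turn out to be $f(\mb y\mid x,\mb z)$ and $f(\mb y\mid\mb z)$.

Covered edge reversals are due to \citet{chickering95}. The closest use of them that we know is by \citet{teh26}, who characterizes transportability in MPDAGs through covered-edge witnesses. That characterization has identifiability as one of its conditions and refers to \citet{lp25} for it. We also use the completeness of d-separation \citep{geiger90,meek95b}. We prove what we need of both tools.

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:alg} reviews the algorithm and contains the entire proof of the completeness theorem. Section~\ref{sec:disc} discusses consequences. Appendices~\ref{app:do} and~\ref{app:formula} prove soundness and are not used in the proof of that theorem.

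\section{Preliminaries}\label{sec:prelim}

\textbf{Graphs, Walks, and Paths.}
Graphs have a finite node set $\mb V$, and two nodes share at most one edge, directed or undirected. We write $\G_{\mb U}$ for the subgraph induced by $\mb U$. A \emph{walk} is a sequence of successively adjacent nodes, and a \emph{path} is a walk without repeated nodes. A path from $\mb X$ is \emph{proper} if it meets $\mb X$ only at its first node. Three successive nodes are \emph{unshielded} if the outer two are non-adjacent, and a path is unshielded if all its triples are. A path $\langle V_0,\dots,V_k\rangle$ is \emph{possibly causal} if the graph has no edge $V_j\to V_i$ with $i<j$, on the path or off it.

\textbf{Ancestral Relationships.}
The sets $\Pa$, $\An$, and $\De$ of parents, ancestors, and descendants refer to directed edges. The sets $\PossAn$ and $\PossDe$ refer to possibly causal paths. The last four sets contain their argument, while $\Pa(\mb S,\G)$ excludes $\mb S$. We call $A$ a \emph{possible parent} of $B$ if $A\to B$ or $A-B$.

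\textbf{Open Paths and D-separation.}
An interior node of a path is a \emph{collider} if both of its edges point into it. It is a \emph{definite non-collider} if one of its edges points out of it, or if both are undirected and the triple is unshielded. A path is \emph{open} given $\mb Z$ if each interior node is either a definite non-collider outside $\mb Z$ or a collider with a descendant in $\mb Z$. For walks in a DAG, we apply this definition to each occurrence of a node. We write $\mb X\dsep\mb Y\mid\mb Z$ if no path from $\mb X$ to $\mb Y$ is open given $\mb Z$.

The graph $\G_{\overline{\mb A}\underline{\mb B}}$ is $\G$ without the directed edges into $\mb A$ and the directed edges out of $\mb B$. Adjacency and descent are always read in the graph under discussion.

\textbf{MPDAGs.}
An MPDAG $\G$ represents the class $[\G]$ of DAGs that have the adjacencies and unshielded colliders of $\G$ and contain its directed edges. The one property of MPDAGs that we import is due to \citet{meek95a}: $[\G]$ is non-empty, and each undirected edge of $\G$ takes both orientations in $[\G]$.

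Let $\D\in[\G]$. By the definitions, a directed path in $\D$ is possibly causal in $\G$, and an open path in $\G_{\mb U}$ is open in $\D_{\mb U}$.

\textbf{Densities and Identifiability.}
All observational densities are positive. A density $f$ is \emph{Markov} to a DAG $\D$ if it is the product of the factors $f(v_i\mid\pa(v_i,\D))$. If $f$ is Markov to a subgraph of $\D$ on the same nodes, then it is Markov to $\D$ with the same factors. When $\D$ is causal, setting $\mb X$ to $\mb x$ gives $\mb U=\mb V\setminus\mb X$ the density
\begin{equation}\label{eq:trunc}
f_{\D}(\mb u\mid do(\mb x))=\prod_{V_i\in\mb U}f(v_i\mid\pa(v_i,\D)).
\end{equation}
The effect of $\mb X$ on $\mb Y$ given $\mb Z$ is \emph{identifiable} in $\G$ if $f_{\D}(\mb y\mid do(\mb x),\mb z)=f_{\D'}(\mb y\mid do(\mb x),\mb z)$ for all $\D,\D'\in[\G]$ and all $f$ Markov to both. We call the nodes of $\mb X$ \emph{treatments}.

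\section{Identification Algorithm}\label{sec:alg}

\subsection{Review of the Algorithm}

The \texttt{CIDM} algorithm of \citet{lp25} takes an MPDAG $\G$ and pairwise disjoint sets $\mb X,\mb Y,\mb Z$. It sets $\mb X'=\mb X$ and $\mb Z'=\mb Z$ and proceeds as follows.
\begin{enumerate}
\item While some proper possibly causal path from $\mb X'$ to $\mb Y\cup\mb Z'$ starts with an undirected edge, let $X$ be the first node of such a path. If $\mb Y\dsep X\mid(\mb X'\setminus\{X\})\cup\mb Z'$ in $\G_{\overline{\mb X'\setminus\{X\}}\,\underline X}$, move $X$ from $\mb X'$ to $\mb Z'$. Otherwise return \texttt{FAIL}.
\item If $\mb Y\dsep\mb X'\mid\mb Z'$ in $\G_{\overline{\mb X'\setminus\PossAn(\mb Z',\G)}}$, return $f(\mb y\mid\mb z')$.
\item Otherwise let $\mb Z^D=\mb Z'\cap\PossDe(\mb X',\G)$ and $\mb Z^N=\mb Z'\setminus\mb Z^D$. Return the ratio of $f(\mb y,\mb z^D\mid do(\mb x'),\mb z^N)$ to $f(\mb z^D\mid do(\mb x'),\mb z^N)$, each expressed by the identification formula (Theorem~\ref{thm:formula}).
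\end{enumerate}

\subsection{Completeness}

\begin{theorem}[Completeness; Theorem 7 of \citealp{lp25}]\label{thm:main}
Let $\G$ be an MPDAG, let $\mb X,\mb Y,\mb Z$ be pairwise disjoint node sets, and let $X\in\mb X$. Suppose that
\begin{enumerate}
\item[(a)] some proper possibly causal path from $\mb X$ to $\mb Y\cup\mb Z$ starts at $X$ with an undirected edge, and
\item[(b)] $\mb Y\not\dsep X\mid(\mb X\setminus\{X\})\cup\mb Z$ in $\G^*:=\G_{\overline{\mb X\setminus\{X\}}\,\underline X}$.
\end{enumerate}
Then the effect of $\mb X$ on $\mb Y$ given $\mb Z$ is not identifiable in $\G$.
\end{theorem}

An edge $X\to W$ of a DAG $\D$ is \emph{covered} if $\Pa(W,\D)=\Pa(X,\D)\cup\{X\}$. The proof uses three facts, which we prove in Section~\ref{sec:support}.
\begin{itemize}
\item Any undirected edge of $\G$ is covered, in either direction, in some DAG of $[\G]$, and reversing it there stays in $[\G]$ (Lemma~\ref{lem:cover}).
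\item A shortest path of type (a) is directed once its first edge is covered (Lemma~\ref{lem:path}).
\item An open walk in a DAG makes its endpoints conditionally dependent under some Gaussian density (Lemma~\ref{lem:gauss}).
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mb U=\mb V\setminus\mb X$, and let $p=\langle X,P_1,\dots,P_m\rangle$, $P_m\in\mb Y$, be any open path supplied by (b). The treatments other than $X$ are conditioned on and have no edges into them in $\G^*$, so none is on $p$. A directed path in $\G^*$ from a collider of $p$ to the conditioning set cannot enter these treatments and cannot leave $X$. It therefore stays in $\mb U$ and ends in $\mb Z$. Since $\G^*$ and $\G$ agree on $\mb U$,
\[
p':=\langle P_1,\dots,P_m\rangle\ \text{ is open given $\mb Z$ in $\D_{\mb U}$ for every }\D\in[\G].
\]
As $\G^*$ has no edge out of $X$, the path $p$ starts with $X-P_1$ or $X\gets P_1$. So $P_1$ is not a collider, and $P_1\notin\mb Z$.

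\medskip\noindent\textbf{Step 1: The DAGs.}
We will choose an edge $X-W$ of $\G$ with $W\in\mb U$. Lemma~\ref{lem:cover} then gives $\D\in[\G]$ in which $X\to W$ is covered, and reversing this edge gives $\D'\in[\G]$. Let $\Hh$ be the DAG on $\mb V$ whose edges are $X\to W$ and those of $\D_{\mb U}$. We claim that $W$ can be chosen so that
\begin{equation}\label{eq:walk}
\Hh\text{ has a walk from $X$ to some $Y\in\mb Y$ that is open given $\mb Z$.}
\end{equation}

\emph{Case 1: $p$ starts with $X-P_1$.} Take $W=P_1$. Suppose that $m\ge2$ and $P_2\to W$ is in $\D$. By covering, $P_2\to X$ is in $\D$. So $\G$ contains $P_2\to X$ or $P_2-X$, and $\G^*$ keeps this edge. The triple $\langle X,W,P_2\rangle$ is then shielded in $\G^*$, and neither of its edges points out of $W$. This contradicts that $p$ is open in $\G^*$. Hence $W$ is an endpoint or a non-collider of $p$ in $\Hh$, and $p$ satisfies \eqref{eq:walk}.

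\emph{Case 2: $p$ starts with $X\gets P_1$.} Let $q$ be a shortest path of type (a), and take $W$ to be its second node. Only the last node of $q$ is in $\mb Y\cup\mb Z$. By Lemma~\ref{lem:path}, $q$ is directed in $\D$, and it lies in $\Hh$ because it is proper. If $q$ ends in $\mb Y$, it satisfies \eqref{eq:walk}. Otherwise $W\in\An(\mb Z,\Hh)$. By covering, $P_1\to X$ implies $P_1\to W$. Then $X\to W\gets P_1$ followed by $p'$ satisfies \eqref{eq:walk}.

\medskip\noindent\textbf{Step 2: The density.}
By \eqref{eq:walk} and Lemma~\ref{lem:gauss}, some positive Gaussian density $f$ is Markov to $\Hh$ and has $\Cov(X,Y\mid\mb Z)\ne0$. It is Markov to $\D$ with the same factors. With $\mb P=\Pa(X,\D)$, the identity $f(x\mid\mb p)f(w\mid x,\mb p)=f(w\mid\mb p)f(x\mid w,\mb p)$ shows that $f$ is Markov to $\D'$ as well.

In $\Hh$, no treatment has a parent, and $X\to W$ is the only edge out of $\mb X$. So \eqref{eq:trunc} gives
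\[
f_{\D}(\mb u\mid do(\mb x))=\prod_{V_i\in\mb U}f(v_i\mid\pa(v_i,\Hh))=f(\mb u\mid x),
\]
where only the factor of $W$ involves $x$. Passing to $\D'$ changes this factor and no other. Since $f(x\mid\mb p)=f(x)$, the new factor is $f(w\mid\mb p)=\int f(w\mid t,\mb p)f(t)\,dt$, where $t$ ranges over the values of $X$. Hence
\[
f_{\D'}(\mb u\mid do(\mb x))=\int f(\mb u\mid t)f(t)\,dt=f(\mb u).
\]
Marginalizing and conditioning, we obtain
\[
f_{\D}(\mb y\mid do(\mb x),\mb z)=f(\mb y\mid x,\mb z)
\qquad\text{and}\qquad
f_{\D'}(\mb y\mid do(\mb x),\mb z)=f(\mb y\mid\mb z).
\]
These differ, because $\Cov(X,Y\mid\mb Z)\neq0$.
\end{proof}

\subsection{Supporting Results}\label{sec:support}

The first lemma follows from the transformational characterization of \citet{chickering95}, and the argument is his.

\begin{lemma}\label{lem:cover}
If an MPDAG $\G$ contains $X-W$, then $X\to W$ is covered in some $\D\in[\G]$, and reversing it gives a DAG in $[\G]$.
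\end{lemma}

\begin{proof}
Among pairs $\D,\D'\in[\G]$ with $X\to W$ in $\D$ and $W\to X$ in $\D'$, take one that disagrees on the fewest edges. Call these edges \emph{flipped}. In a topological order of $\D$, let $B$ be the first node with a flipped incoming edge, and let $A$ be the last node for which $A\to B$ is flipped. We show that $A\to B$ is covered in $\D$.

If $C\to A$ is in $\D$, it is not flipped, so $\D'$ has the collider $C\to A\gets B$. As $\D$ lacks this collider, $C$ is adjacent to $B$, and $C\to B$ by acyclicity. Conversely, if $C\to B$ is in $\D$ and $C\neq A$, then $\D'$ lacks the collider $A\to B\gets C$, so $C$ is adjacent to $A$. Were $A\to C$ in $\D$, neither $A\to C$ nor $C\to B$ would be flipped, and $\D'$ would have the cycle $A\to C\to B\to A$. So $C\to A$.

Every other parent of $A$ or $B$ is thus a parent of both, so reversing $A\to B$ creates no cycle and preserves the unshielded colliders. The edge is undirected in $\G$, so the resulting DAG is in $[\G]$. It is closer to $\D'$ than $\D$ is. By the choice of the pair, $A\to B$ must be $X\to W$.
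\end{proof}

The next lemma adapts a familiar shortest-path argument \citep{perkovic17,perkovic20,lp25} to covered edges.

\begin{lemma}\label{lem:path}
Let $\mb X$ and $\mb T$ be disjoint node sets in an MPDAG $\G$. Let $q=\langle X,W_1,\dots,W_k\rangle$ be shortest among the proper possibly causal paths from $\mb X$ to $\mb T$ that start at $X$ with an undirected edge. Then $q$ is directed in every $\D\in[\G]$ in which $X\to W_1$ is covered.
\end{lemma}

\begin{proof}
Suppose not. Then $q$ has a collider $W_i$ in $\D$. If $i=1$, covering gives $W_2\to X$ in $\D$. Since $q$ is possibly causal, $\G$ contains $X-W_2$, and deleting $W_1$ contradicts the choice of $q$. If $i\ge2$, the collider is unshielded, as otherwise we could delete $W_i$. So $\G$ contains $W_i\gets W_{i+1}$, which contradicts that $q$ is possibly causal.
\end{proof}

The last lemma is the completeness of d-separation \citep{geiger90,meek95b}, stated for walks. We prove it by counting walks, in the tradition of \citet{wright34}. See \citet{zhao24} for a general algebra of walks in Gaussian models.

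\begin{lemma}\label{lem:gauss}
Let $\Hh$ be a DAG with a walk from $X$ to $Y$ that is open given $\mb Z$, where $X,Y\notin\mb Z$. Then some positive Gaussian density is Markov to $\Hh$ and has $\Cov(X,Y\mid\mb Z)\neq0$.
\end{lemma}

\begin{proof}
At each collider outside $\mb Z$, insert a detour along a shortest directed path to $\mb Z$ and back. This gives a walk from $X$ to $Y$ whose colliders are exactly its visits to $\mb Z$. So if $n_j$ counts the walks of this kind with $j$ colliders, some $n_j$ is positive.

Let each variable be the sum of its parents plus independent standard normal noise, except that the sum is multiplied by $s>0$ for variables in $\mb Z$. Let $\mb N=\mb V\setminus\mb Z$. Define $0/1$ matrices $A$, indexed by $\mb N\times\mb N$, and $C$, indexed by $\mb Z\times\mb N$, whose $(v,u)$ entry is $1$ when $u\to v$. For fixed $\mb z$, the quadratic part of $-2\log f$ is $\|(I-A)\mb n\|^2+s^2\|C\mb n\|^2$. With $T=(I-A)^{-1}(I-A)^{-\top}$, the covariance matrix of $\mb N$ given $\mb Z$ is therefore
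\[
(T^{-1}+s^2C^\top C)^{-1}=\sum_{j\ge0}(-s^2)^j\,T(C^\top C\,T)^j
\]
for small $s$. The entries of $(I-A)^{-1}=\sum_i A^i$ count directed paths in $\Hh_{\mb N}$, so those of $T$ count walks in $\Hh_{\mb N}$ without colliders. The entries of $C^\top C$ count walks $u\to z\gets u'$ with $z\in\mb Z$. Cutting a walk at its colliders gives
\[
\Cov(X,Y\mid\mb Z)=\sum_{j\ge0}(-s^2)^j\,n_j .
\]
This power series is not identically zero, so it is non-zero for all sufficiently small $s>0$.
\end{proof}

\subsection{Examples}

We illustrate the two cases on the graphs that \citet{lp25} use for the same purpose. In both, the query is the effect of $X$ on $Y$ given $Z$, and $s=1$ already works.

\begin{example}[Path that Starts Undirected]
Let $\G$ consist of $X-V_1\to Z\gets Y$ and $X\to Y$. We take $W=V_1$, so $\Hh$ is $X\to V_1\to Z\gets Y$. The mean of $Y$ given $do(x)$ and $z$ is $(z-x)/3$ under $\D$ and $z/4$ under $\D'$.
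\end{example}

\begin{example}[Path that Starts Directed]
Let $\G$ consist of $X-Z$, the edges from $V_1$ into $X$, $Z$, and $Y$, and the edges $X\to Y\gets Z$. The path $X\gets V_1\to Y$ is open in $\G^*$. We take $W=Z$ and obtain the open walk $X\to Z\gets V_1\to Y$ in $\Hh$. The two means are $(3z-x)/2$ and $4z/3$.
\end{example}

\subsection{Soundness and Completeness Together}

\begin{corollary}
\texttt{CIDM} returns \texttt{FAIL} if and only if the effect is not identifiable. Any expression it returns equals $f_{\D}(\mb y\mid do(\mb x),\mb z)$ for all $\D\in[\G]$ and all $f$ Markov to $\D$.
\end{corollary}

\begin{proof}
By Rule 2 of Theorem~\ref{thm:do}, each pass through the loop leaves $f_{\D}(\mb y\mid do(\mb x'),\mb z')$ unchanged for every $\D$ and $f$. If the algorithm fails, Theorem~\ref{thm:main} applies to $\mb X',\mb Y,\mb Z'$, so the original effect is not identifiable. Otherwise its output is correct, by Rule 3 in step 2 and by Theorem~\ref{thm:formula} in step 3. The hypotheses of that theorem follow from the definition of $\mb Z^N$ and the exit condition of the loop. The output does not depend on $\D$, so the effect is identifiable.
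\end{proof}

\section{Discussion}\label{sec:disc}

The proof locates the obstruction to identification in one edge. Under the hypotheses of Theorem~\ref{thm:main}, two DAGs that differ only at an edge incident to $X$ already disagree on the effect. Under one of them the effect varies with $x$, and under the other it does not.

The same argument gives the known criterion for conditioning sets unaffected by treatment. Suppose that $\mb Z\cap\PossDe(\mb X,\G)=\emptyset$ and that a proper possibly causal path from $\mb X$ to $\mb Y$ starts undirected. Lemmas~\ref{lem:cover} and~\ref{lem:path} give a directed path that avoids $\mb Z$, so \eqref{eq:walk} holds and Step 2 applies. Together with Theorem~\ref{thm:formula}, this proves Proposition~5 of \citet{lp25} and, for $\mb Z=\emptyset$, the criterion of \citet{perkovic20}.

Like the original theorem, our argument assumes that all variables are observed. We do not address latent confounding.

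\appendix

\section{Do Calculus for MPDAGs}\label{app:do}

The appendices use two further standard results: d-separation in a DAG implies conditional independence, and Pearl's do calculus holds in a DAG. We also use the following observation.
\begin{equation}\label{eq:O}
\text{If $\G$ contains $A\to B-C$, then $A$ is a possible parent of $C$.}
\end{equation}
Indeed, some DAG in $[\G]$ has $C\to B$, so $A$ and $C$ are adjacent. Another has $B\to C$, so $\G$ does not contain $C\to A$.

\subsection{Main Result}

\begin{theorem}[Theorem 6 of \citealp{lp25}]\label{thm:do}
Let $\mb X,\mb Y,\mb Z,\mb W$ be pairwise disjoint node sets in an MPDAG $\G$. Let $\D\in[\G]$, let $f$ be Markov to $\D$, and set $\mb Z_0=\mb Z\setminus\PossAn(\mb W,\G_{\mb V\setminus\mb X})$. Suppose that $\mb Y\dsep\mb Z\mid\mb X\cup\mb W$ in the graph named below. Then the corresponding identity holds.
\begin{align*}
&\textbf{Rule 1, }\G_{\overline{\mb X}}: & f_{\D}(\mb y\mid do(\mb x),\mb z,\mb w)&=f_{\D}(\mb y\mid do(\mb x),\mb w).\\
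&\textbf{Rule 2, }\G_{\overline{\mb X}\underline{\mb Z}}: & f_{\D}(\mb y\mid do(\mb x,\mb z),\mb w)&=f_{\D}(\mb y\mid do(\mb x),\mb z,\mb w).\\
&\textbf{Rule 3, }\G_{\overline{\mb X\cup\mb Z_0}}: & f_{\D}(\mb y\mid do(\mb x,\mb z),\mb w)&=f_{\D}(\mb y\mid do(\mb x),\mb w).
\end{align*}
\end{theorem}

\begin{proof}
When $\G$ is a DAG, this is Theorem 3.4.1 of \citet{pearl09}. So it suffices to turn an open path in the mutilation of $\D$ into one in the mutilation of $\G$. In all these graphs, a path is open given $\mb X\cup\mb W$ exactly when it avoids $\mb X$ and is open given $\mb W$ once $\mb X$ is deleted. We therefore work in $\G^\circ=\G_{\mb V\setminus\mb X}$ and $\D^\circ=\D_{\mb V\setminus\mb X}$ and condition on $\mb W$. Lemma~\ref{lem:transfer} below transfers open paths from an induced subgraph of $\D$ to that of $\G$, which proves Rule 1.

\emph{Rule 2.} Let $\mb U=\mb V\setminus(\mb X\cup\mb Z)$, and let $\mb S$ be the set of possible parents of nodes of $\mb Z$ that lie in $\mb U\setminus\mb W$. A proper open path from $\mb Z$ to $\mb Y$ in $\D^\circ_{\underline{\mb Z}}$, without its first node, is an open path from $\mb S$ to $\mb Y$ in $\D_{\mb U}$. By Lemma~\ref{lem:transfer}, $\G_{\mb U}$ has such a path too. Take a shortest one, $\langle P_1,P_2,\dots\rangle$, and prepend a node $Z\in\mb Z$ of which $P_1$ is a possible parent.

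The result is open in $\G^\circ_{\underline{\mb Z}}$ unless it starts with $Z-P_1\gets P_2$, or with a triple $Z-P_1-P_2$ that is shielded in that graph. In either case $P_2$ is a possible parent of $Z$, by \eqref{eq:O} in the first. Also $P_2$ is not a collider, so $P_2\notin\mb W$. Thus $P_2\in\mb S$, which contradicts minimality.

\emph{Rule 3.} Take a proper open path from some $Z\in\mb Z$ to $\mb Y$ in the graph obtained from $\D^\circ$ by deleting the edges into $\mb Z\setminus\An(\mb W,\D^\circ)$.

If $Z\notin\An(\mb W,\D^\circ)$, the path starts out of $Z$ and has no collider, so it is directed and avoids $\mb W$. A shortest subsequence that is still a path is directed and unshielded in $\D^\circ$. By \eqref{eq:O}, its interior nodes are definite non-colliders in $\G^\circ$. None of its edges points into $\mb Z$, so it is open in $\G^\circ_{\overline{\mb Z_0}}$.

If $Z\in\An(\mb W,\D^\circ)$, Lemma~\ref{lem:transfer} gives an open path $r$ from $Z$ to $\mb Y$ in $\G^\circ$. Let $Z_1$ be its last node in $\mb Z$. Suppose the next edge points into $Z_1$. Following the arrows of $\D^\circ$ back along $r$ leads from $Z_1$ to a collider or to $Z$. Hence $Z_1\in\An(\mb W,\D^\circ)$, and $Z_1\notin\mb Z_0$. So the part of $r$ from $Z_1$ onward always survives in $\G^\circ_{\overline{\mb Z_0}}$. It remains open, because directed paths to $\mb W$ avoid $\mb Z_0$.
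\end{proof}

\subsection{Supporting Result}

For $\mb U=\mb V$, the following is Lemma C.1 of \citet{henckel22}. The argument goes back to \citet{zhang06}.

\begin{lemma}\label{lem:transfer}
Let $\D\in[\G]$, $\mb W\subseteq\mb U\subseteq\mb V$, and $\mb S,\mb T\subseteq\mb U\setminus\mb W$. If $\D_{\mb U}$ has an open path from $\mb S$ to $\mb T$ given $\mb W$, then so does $\G_{\mb U}$. A single node counts as an open path.
\end{lemma}

\begin{proof}
Among the shortest such paths in $\D_{\mb U}$, let $p$ minimize the sum of the lengths of shortest directed paths from its colliders to $\mb W$. Let $A,B,C$ be successive nodes of $p$.

If $B$ is a collider, then $A$ and $C$ are ancestors of $\mb W$ that lie outside $\mb W$. Were they adjacent, deleting $B$ would leave an open path. So every collider of $p$ is unshielded and appears in $\G$.

Let $B$ be a non-collider. If the triple is unshielded, $B$ is a definite non-collider in $\G$ by \eqref{eq:O}. Otherwise say $A\to C$ is in $\D$, so that $B\to C$ by acyclicity. Deleting $B$ must block the path, which can happen only if $A$ is a collider on $p$. Then $B\to A$ is in $\G$, and $B$ is again a definite non-collider.

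Finally, let $B\notin\mb W$ be a collider, and let $B\to Q\to\cdots$ be a shortest directed path to $\mb W$ in $\D_{\mb U}$. Suppose $Q$ is adjacent to both $A$ and $C$, so that $A\to Q\gets C$. If $Q$ is not on $p$, replacing $B$ by $Q$ lowers the sum. If $Q$ is on $p$, say after $C$, then jumping from $A$ to $Q$ gives a shorter open path. Both are impossible, so \eqref{eq:O} puts $B\to Q$ in $\G$. The rest of the directed path is unshielded, so \eqref{eq:O} directs it in $\G$ as well.
\end{proof}

\section{Identification Formula}\label{app:formula}

\subsection{Possible Descendants and Buckets}

A shortest subsequence of a possibly causal path that is still a path is unshielded and possibly causal. It is directed in any DAG of $[\G]$ that orients its first edge forward. By \eqref{eq:O}, it is directed in $\G$ if its first edge is. In particular, $\PossDe(\mb S,\G)$ is the union of the sets $\De(\mb S,\D)$ over $\D\in[\G]$.

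A \emph{bucket} is a connected component of the undirected edges of $\G$ \citep{perkovic20}. By \eqref{eq:O}, a node outside a bucket that is a parent of one of its nodes is a parent of all of them. A cycle among buckets would thus give a directed cycle in $\G$. So we may order the buckets with all edges between them pointing forward, and we fix any such order. A possibly causal path never moves to an earlier bucket.

\subsection{Main Result}

\begin{theorem}[Theorem 3 of \citealp{lp25}]\label{thm:formula}
Let $\mb X,\mb Y,\mb Z$ be pairwise disjoint with $\mb Z\cap\PossDe(\mb X,\G)=\emptyset$, and suppose that no proper possibly causal path from $\mb X$ to $\mb Y$ starts undirected. Let $\mb A=\An(\mb Y,\G_{\mb V\setminus\mb X})$. Let $\mb B_1,\dots,\mb B_k$ be the non-empty intersections of $\mb A\setminus\mb Z$ with the buckets, in order, and set $\mb B_i^N=\bigcup_{j<i}\mb B_j\setminus\PossDe(\mb X,\G)$. Let $I$ be the set of $i$ with $\mb Z\cap\PossDe(\mb B_i,\G)=\emptyset$. Then for every $\D\in[\G]$ and every $f$ Markov to $\D$,
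\[
f_{\D}(\mb y\mid do(\mb x),\mb z)=\int\prod_{i\in I}f(\mb b_i\mid\pa(\mb b_i,\G))\prod_{i\notin I}f(\mb b_i\mid\mb b_i^N,\mb z)\,d\mb b,
\]
where the integral is over the values of $\mb A\setminus(\mb Y\cup\mb Z)$.
\end{theorem}

\begin{proof}
Let $\mb C_i$ be the bucket containing $\mb B_i$. Call $\mb B_i$ \emph{affected} if it meets $\PossDe(\mb X,\G)$.

\medskip\noindent\textbf{Step 1.} \emph{If a treatment $X_0$ has a possibly causal path to $\mb B_i$, then $X_0\notin\mb C_i$ and $\mb C_i\subseteq\De(\mb X,\G)$.} This step follows the corresponding argument in Appendix D of \citet{lp25}.

First, no proper possibly causal path from $\mb X$ to $\mb A$ starts undirected. Otherwise Lemmas~\ref{lem:cover} and~\ref{lem:path} make one such path directed in a DAG of $[\G]$, and extending it to $\mb Y$ contradicts the hypothesis.

Now start the given path at its last treatment $X$ and pass to a shortest subsequence $q$. Its first edge $X\to W$ is directed in $\G$, so $q$ is directed in $\G$ and $W\in\mb A$. Suppose that $X$ and $W$ share a bucket, and let $\langle X=U_0,\dots,U_r=W\rangle$ be a shortest undirected path. Its chords are directed. By \eqref{eq:O}, a chord $U_a\to U_b$ therefore forces $U_a\to U_c$ for all $c$ on the same side of $a$ with $|c-a|\ge2$. So $U_0\to U_b$ for all $b\ge2$, whereas a backward chord out of $U_b$ would force $U_b\to U_0$. Hence this undirected path is possibly causal, and its part from the last treatment onward contradicts the previous paragraph.

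Thus $X$, and with it $X_0$, lies in a bucket before $\mb C_i$. The path $q$ enters $\mb C_i$ from a node that is a parent of every node of $\mb C_i$, which proves the claim.

\medskip\noindent\textbf{Step 2.} Let $\mb R$ be the union of $\mb Z$ and the unaffected $\mb B_j$. It contains no descendant of $\mb X$ in $\D$, so the intervention does not change its density. By Step 1, $\mb B_i^N$ is the union of the unaffected $\mb B_j$ with $j<i$.

Let $\mb B_i$ be affected. By Step 1, $i\in I$, and $\mb N=\mb V\setminus\De(\mb C_i,\D)$ contains $\mb R$ as well as all earlier $\mb B_j$. A parent of $\mb B_i$ within $\mb C_i$ can be neither a treatment nor in $\mb Z$, so it would belong to $\mb B_i$. Therefore
\[
\Pa(\mb B_i,\G)=\Pa(\mb C_i,\D)\subseteq\mb X\cup\mb Z\cup\mb B_1\cup\dots\cup\mb B_{i-1}.
\]
The set $\mb K=\mb C_i\cap\An(\mb B_i,\D)$ contains no treatment, and both $\mb N$ and $\mb N\cup\mb K$ are closed under taking parents in $\D$. So, with or without the intervention, the density of $\mb K$ given $\mb N$ is $\prod_{V_j\in\mb K}f(v_j\mid\pa(v_j,\D))$. This depends on $\mb N$ only through $\Pa(\mb B_i,\G)$. Hence under $do(\mb x)$, the density of $\mb B_i$ given $\mb R$ and the earlier affected sets is $f(\mb b_i\mid\pa(\mb b_i,\G))$.

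Applying the chain rule to the unaffected sets in order, and then to the affected sets in order, gives
\[
f_{\D}(\mb b_1,\dots,\mb b_k\mid do(\mb x),\mb z)=\prod_{\text{unaffected}}f(\mb b_i\mid\mb b_i^N,\mb z)\prod_{\text{affected}}f(\mb b_i\mid\pa(\mb b_i,\G)).
\]

\medskip\noindent\textbf{Step 3.} It remains to show $f(\mb b_i\mid\mb b_i^N,\mb z)=f(\mb b_i\mid\pa(\mb b_i,\G))$ when $\mb B_i$ is unaffected and $i\in I$. Let $\mb S=\mb B_i^N\cup\mb Z$ and $\mb P=\Pa(\mb B_i,\G)$. No node of $\mb S$ is a possible descendant of $\mb B_i$. Since $\mb B_i$ is unaffected, $\mb P$ avoids $\PossDe(\mb X,\G)$, so $\mb P\subseteq\mb A$ and hence $\mb P\subseteq\mb S$.

Suppose $\G$ has a proper path from $\mb B_i$ to $\mb S\setminus\mb P$ that is open given $\mb P$. Its first edge does not point into $\mb B_i$, since its second node would then be an endpoint or a non-collider in $\mb P$. Choose a DAG in $[\G]$ that orients this edge forward. Following the path to its first collider or to its end shows that $\mb B_i$ has a descendant in $\mb S$ in that DAG, a contradiction. By Lemma~\ref{lem:transfer}, $\mb B_i\dsep\mb S\setminus\mb P\mid\mb P$ in $\D$, which gives the identity. Integrating out $\mb A\setminus(\mb Y\cup\mb Z)$ completes the proof.
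\end{proof}

\end{document}
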